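# A Square Law for Non-Adaptive Learning of Complete Causal Graphs under Bounded Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Up to a logarithmic factor, $n/k$ experiments on $k$ variables each can orient a complete causal graph on $n$ vertices, provided that every experiment is sampled infinitely often. Zhou, Elahi and Kocaoglu (2024) gave a finite-sample guarantee for a non-adaptive Bayesian algorithm that knows the observational distribution. We ask how few samples could suffice on the most favorable distribution.

If single-variable interventions have likelihood ratios bounded by a constant, then *every* distribution requires $\Omega((n/k)^2\log(n/\delta))$ non-adaptive samples to reach error $\delta\le 1/8$ under the uniform prior. We construct a faithful distribution, with alphabets of size polynomial in $n/\delta$, that attains this bound.

When all conditional probabilities are bounded below by a constant, we also bound adaptive learners. They need $\Omega(n^2\log n)$ samples for $k=1$ and $n^{2-o(1)}$ samples for $k=o(\log n)$. An example with eight-valued variables matches the first bound. For some $k=\Theta(\log n)$, the same example can be learned adaptively from $O(n\log^5 n)$ samples, while non-adaptive learners need $\Omega(n^2/\log n)$.

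## 1 Introduction

Observational data identify a causal graph only up to its Markov equivalence class (MEC). The remaining edges must be oriented by interventions. Most of the theory counts distinct experiments and treats each interventional distribution as known exactly. In practice, every sample also has a cost.

Zhou et al. (2024) study this cost when the observational distribution is known. Their algorithm puts a uniform prior on the MEC, samples targets at random from a separating system, and maintains a posterior over the orientations of the edges cut by each target. Their Theorem 5.5 prescribes a sample size per target whose first term is

$$\frac{2\beta^2}{D^2}\ln\frac{2^{(k+1)d}}{\delta}.\tag{1}$$

Here $k$ bounds the target size and $d$ is the maximum degree. The parameter $\beta$ bounds the log-likelihood ratio between two cut configurations, and $D$ is the smallest KL divergence between them.

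Formula (1) treats $\beta$ and $D$ as separate parameters, which suggests that a well-behaved distribution could make both of them constants. We show that this is impossible on a large clique. All the candidate interventional distributions come from one observational distribution, so the divergences between neighboring causal orders share a common budget. This gives lower bounds that hold for every distribution, and not only for a specially chosen hard one.

Our contributions concern complete essential graphs on $n$ vertices.

- We show that every non-adaptive learner whose interventions satisfy the likelihood ratio assumption of Zhou et al. needs $\Omega(n^2\log(1/\delta)/(k\beta))$ samples. If that assumption holds with a constant for all single-variable interventions, it needs $\Omega((n/k)^2\log(n/\delta))$ samples.
- We match the second bound for all $k\le n$ and $\delta\le1/8$ with a faithful distribution on alphabets of size polynomial in $n/\delta$. In comparison, the sum of (1) over a separating system with $k\le n/2$ is $\Omega(n^4)$ on every instance.
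- For conditional probabilities bounded below by a constant, we show that adaptivity cannot lower the exponent 2 when $k=o(\log n)$. On one example, it lowers the exponent to 1 when $k$ is a large enough multiple of $\log n$.

The lower bounds extend to chordal essential graphs for worst-case error, with the clique size in place of $n$.

**Outline of the paper:** Section 2 reviews related works and Section 3 fixes the model. Section 4 compares the evidence that a learner needs with the evidence that one sample supplies. Section 5 states the square law and gives the matching construction. Section 6 treats adaptive learners, and Section 7 concludes. The proofs are in the Supplemental Material.

## 2 Related Works

Earlier bounds count either experiments or samples. Eberhardt et al. (2005) showed that logarithmically many unrestricted experiments suffice. For targets of size at most $k<n/2$, Shanmugam et al. (2015) proved that deterministic algorithms need $(n/k)\log_{en/k}n$ experiments on a complete graph in the worst case, whether or not they are adaptive. Squires et al. (2020) and Porwal et al. (2022) proved lower bounds on single-variable experiments for every DAG in a class, and Choo et al. (2022) characterized the experiments needed to verify a DAG. These bounds are at most linear in $n$.

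Among works that count samples, Acharya et al. (2018) study learning and testing on a given graph, Greenewald et al. (2019) study trees, and Acharya et al. (2023) study two variables. The closest lower bound to ours is that of Elahi et al. (2024), who also assume a known observational distribution. Their bound is a max–min expression in the KL divergences of the instance. Xu and Zhang (2026) prove a bound of the same kind for linear Gaussian models. Such expressions leave open how large the divergences can be on a large graph, which is the question we study.

Several of our tools have precedents. Adjacent transpositions are the natural hard alternatives in noisy sorting (Feige et al., 1994; Zhu et al., 2023). Lemma 4.1 is a standard Fano argument in the style of Gerchinovitz et al. (2020). The entropy telescoping in Theorem 6.1 is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012), and Lemma 4.2 can be viewed as an interventional counterpart. The power-law weights in Section 5 are inspired by the competing particle systems of Ruzmaikina and Aizenman (2005).

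## 3 Preliminaries

Let $V_1,\dots,V_n$, with $n\ge4$, take values in finite alphabets. Their joint distribution $P$ is strictly positive and known. Unless stated otherwise, the essential graph is complete. Each DAG in the MEC is then an order $\pi=(\pi_1,\dots,\pi_n)$, and the parent set $\mathsf{pa}_\pi(y)$ consists of all vertices before $y$. The distribution is *faithful* if no two variables are conditionally independent given any set of others. Our examples are faithful, but our lower bounds do not use faithfulness.

Under $do(S=s)$, a sample $v$ with $v_S=s$ has probability

$$Q_\pi(v)=\prod_{y\notin S}P(v_y\mid v_{\mathsf{pa}_\pi(y)})=\frac{P(v)}{\prod_{x\in S}P(s_x\mid v_{\mathsf{pa}_\pi(x)})}.\tag{2}$$

A *learner* takes $N$ samples, each under its own intervention with $|S|\le k$, and returns an order $\hat\pi$. It is *non-adaptive* if it chooses all targets and values, possibly at random, before seeing any sample. Its *Bayes error* is $\Pr(\hat\pi\ne\pi)$ for a uniformly random $\pi$. The algorithm of Zhou et al. is a non-adaptive learner.

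**Definition 3.1.** An intervention is *$\beta$-bounded* if $|\ln(Q_\pi(v)/Q_\sigma(v))|\le\beta$ for all orders $\pi,\sigma$ and all $v$ with $v_S=s$. The distribution $P$ has *influence at most $\lambda$* if every single-variable intervention is $\lambda$-bounded. It is *$\eta$-positive* if $P(v_x\mid v_A)\ge\eta$ for all $v$, $A$ and $x\notin A$.

The first condition is Assumption 5.3 of Zhou et al. By (2), the second says that $P(v_x\mid v_A)\le e^\lambda P(v_x\mid v_B)$ whenever $x\notin A\cup B$. It therefore makes every intervention on at most $k$ variables $k\lambda$-bounded. The third implies the second with $\lambda=\ln(1/\eta)$. All three conditions concern every DAG in the MEC, including those that are not the true one.

We write $\pi^t$ for $\pi$ with positions $t$ and $t+1$ exchanged, and $\mathbb P_\pi$ for the law of the learner's full transcript. We repeatedly use the following consequence of (2), where $A=\{\pi_1,\dots,\pi_{t-1}\}$.

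**Swap rule.** If both or neither of $\pi_t,\pi_{t+1}$ lie in $S$, then $Q_\pi=Q_{\pi^t}$. Otherwise, call them $x\in S$ and $y\notin S$. Only the factor of $y$ changes. It is $P(v_y\mid v_A)$ when $y$ comes first and $P(v_y\mid v_A,s_x)$ when $x$ comes first.

## 4 Lower Bound Initializations

### 4.1 Evidence Required

A successful learner must reject all $n-1$ neighbors $\pi^t$ of the true order.

**Lemma 4.1.** Consider any learner, adaptive or not, with Bayes error at most $\delta\le1/8$. Let $\mathcal L$ contain at least half of all pairs $(\pi,t)$ with $1\le t<n$. For uniform $\pi$,

$$\mathbb E\sum_{t:(\pi,t)\in\mathcal L}\mathrm{KL}(\mathbb P_\pi\|\mathbb P_{\pi^t})\ \ge\ \frac n8\ln\frac n\delta .$$

### 4.2 Evidence in One Sample

Fix an intervention. Set $\kappa_t(\pi)=\mathrm{KL}(Q_\pi\|Q_{\pi^t})$ if $\pi_t\notin S$ and $\pi_{t+1}\in S$, and set $\kappa_t(\pi)=0$ otherwise. The immediate bound on $\sum_t\kappa_t$ is $k\beta$. The next lemma gains a factor of order $n$ over the first half of a random order.

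**Lemma 4.2 (Swap Budget).** For a $\beta$-bounded intervention with $|S|\le k$ and uniform $\pi$,

$$\mathbb E\sum_{t=1}^{n-1}(n-t)\,\kappa_t(\pi)\le k\beta .$$

Its proof also relates the two parameters in (1).

**Corollary 4.3.** For a $\beta$-bounded intervention with $0<|S|<n$, the smallest KL divergence between distinct cut configurations satisfies $D\le\beta/(n-|S|)$. Consequently, if $k\le n/2$, the sum of (1) over any separating system is $\Omega(n^4)$.

## 5 Lower Bound and Matching Design

Combining the two sides gives our main lower bound.

**Theorem 5.1 (Square Law).** Let $P$ be any strictly positive distribution, and let the essential graph be complete. Suppose a non-adaptive learner uses $N$ samples with targets of size at most $k$ and has Bayes error at most $\delta\le1/8$.

(a) If all its interventions are $\beta$-bounded, then
$$N\ge\frac{n^2}{12k\beta}\ln\frac1{4\delta}.$$

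(b) If $P$ has influence at most $\lambda$, then
$$N\ge\frac{1}{16\lambda(2+\lambda)}\Big(\frac nk\Big)^2\ln\frac n\delta .$$

Some control of likelihood ratios is necessary. On $\{0,1\}^n$, give the zero vector weight 1 and every other vector with $z$ zeros weight $\varepsilon^{1+z}$. As $\varepsilon\to0$, a sample from $do(V_x=1)$ shows zeros before $x$ and ones after it with probability tending to one. So $n$ samples suffice for this distribution.

To attain (b), an intervention must have a substantial effect on the next variable at every position in the order. We achieve this with a mixture whose posterior does not settle. Put

$$\rho=\frac{k}{4n},\qquad \nu=\frac{\rho}{200},\qquad \nu'=(1-\rho)\nu,\qquad M=2^{n+5}.$$

Draw $J\in\{1,\dots,M\}$ with $\Pr(J=j)\propto j^{-2}$. Given $J=j$, the variables are independent, with common law

$$P(0\mid j)=1-\nu,\qquad P(u\mid j)=\nu\,2^{-M}\big(1+\tfrac45u_j\big)\quad\text{for }u\in\{\pm1\}^M.\tag{3}$$

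The index $J$ is only a device for defining $P$. The causal model is (2), and it has no hidden variables. We reduce the alphabet size at the end of the proof of Theorem 5.3.

For each sample, the design targets every vertex independently with probability $\rho$ and gives each target an independent uniform string. Let $\mathcal E$ be the event $|S|\le k$. If $\mathcal E$ fails, the experiment is skipped and contributes zero to every statistic. In the analysis we imagine that it is performed anyway.

Call a vertex *forced* if it is targeted, *free* if it is untargeted and nonzero, and *silent* otherwise. These types are independent across vertices, with probabilities $\rho$, $\nu'$ and $1-\rho-\nu'$. Silent vertices carry no information about $J$. Let $p(t)$ be the posterior of $J$, computed under $P$, after the first $t$ nonsilent vertices in causal order. Given the set of nonsilent vertices, each of these steps is independently free with probability at most $1/200$.

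**Lemma 5.2 (Changing Leaders).** There is an absolute constant $c_0>0$ with the following property. Condition on any set of at least $t+r$ nonsilent vertices, and let $\ell$ be the smallest index maximizing $p(t)$. Then

$$\Pr\big(c_0\le p_\ell(t)\le1-c_0\big)\ge\tfrac12,\qquad \mathbb E\,p_\ell(t+r)\le5\cdot0.99^{\,r}.$$

By the first inequality, one more forced value can move the posterior appreciably. By the second, agreement with the current leader identifies the vertices that come soon in the order. Algorithm 1 uses both facts. It writes $u^y$ for the string at vertex $y$, and its absolute constants $\alpha_1,\alpha_2,\alpha_3$ are fixed in Appendix E.

**Algorithm 1: Recovering the order from two non-adaptive batches**

Collect two independent batches from the design and set $A=\emptyset$. Repeat the following steps $n$ times.

1. For each sample, compute the smallest index $\ell$ maximizing $P(J=\ell\mid v_A)$.
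2. For $y\notin A$, let $\hat G_y$ be the first-batch average of
$$G_y=\mathbf 1[\mathcal E,\ y\text{ free}]\;u^y_\ell .$$
Set $C_i=\{y\notin A:\hat G_y\ge\alpha_i\nu'/2\}$ for $i=1,2$.
3. For distinct $x,y\in C_1$, let $\hat F_{xy}$ be the second-batch average of
$$F_{xy}=\mathbf 1[\mathcal E,\ x\text{ forced},\ y\text{ free},\ C_2\setminus\{x,y\}\text{ silent}]\;u^x_\ell u^y_\ell .$$
4. Find the unique $y\in C_1$ with $\hat F_{xy}<\alpha_3\rho\nu'/2$ for all other $x\in C_1$. Append it to the order and to $A$. Declare failure if there is no unique such vertex.

**Theorem 5.3 (Tightness).** For all $n\ge4$, $1\le k\le n$ and $0<\delta\le1/8$, there is a strictly positive, faithful distribution with influence at most $\ln9$ and alphabets of size polynomial in $n/\delta$ for which the following holds. A non-adaptive learner with targets of size at most $k$ recovers every order with probability at least $1-\delta$ from $O((n/k)^2\log(n/\delta))$ samples.

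## 6 Case Study: Adaptive Learners

Lemma 4.2 requires the intervention to be independent of the order. An adaptive learner can instead locate the early vertices and force them into a rare state in which a chosen pair interacts strongly. Under $\eta$-positivity, forcing $k$ variables raises the probability of any state by a factor of at most $\eta^{-k}$. This limits what the strategy can gain.

**Theorem 6.1.** Let $P$ be any $\eta$-positive distribution, and let the essential graph be complete. Every learner, adaptive or not, with targets of size at most $k$ and Bayes error at most $\delta\le1/8$ satisfies

$$N\ge\frac{\eta^{k+1}\,n(n-1)}{64\,k\ln(1/\eta)}\ln\frac n\delta .$$

For constant $\eta$, this is $\Omega(n^2\log n)$ when $k$ is constant and at least $n^{2-o(1)}$ when $k=o(\log n)$. The next example shows that the first rate is optimal and that the second statement fails at $k=\Theta(\log n)$.

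**Theorem 6.2.** For all sufficiently large $n$, there is a faithful, $1/100$-positive distribution on $n$ eight-valued variables for which Bayes error at most $1/n$ is attained by each of the following:

(a) a non-adaptive learner with $k=1$ and $O(n^2\log n)$ samples;

(b) an adaptive learner with $k=\lceil72\ln n\rceil+1$ and $O(n\log^5n)$ samples.

With the target size in (b), Theorem 5.1 shows that non-adaptive learners need $\Omega(n^2/\log n)$ samples. Adaptivity can therefore save a nearly linear factor in samples on a complete graph.

Finally, the lower bounds apply to any large undirected clique.

**Corollary 6.3.** Let the essential graph be a connected undirected chordal graph containing a clique $K$ of size $\omega\ge4$. For learners with error at most $\delta$ on every DAG in the MEC, Theorems 5.1 and 6.1 hold with $\omega$ in place of $n$. Their hypotheses are needed only for the marginal of $P$ on $K$ and the interventions restricted to $K$.

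## 7 Conclusion

On complete graphs with influence at most a fixed $\lambda\ge\ln 9$, the smallest non-adaptive sample complexity of any distribution is $\Theta((n/k)^2\log(n/\delta))$. No change to the separating system or the decision rule of a non-adaptive Bayesian algorithm can beat this rate.

Our upper bounds hold for specific distributions, and Algorithm 1 is not computationally efficient. The bounds concern exact recovery, so a small structural Hamming distance may be cheaper to reach. For fixed alphabets and constant $\eta$, we prove tightness only for constant $k$, and the case of growing $k$ remains open.

# Supplemental Material

## A Proof of Lemma 4.1

Draw $(\pi,t)$ uniformly and put

$$u=\mathbb E[\mathbb P_\pi(\hat\pi=\pi)\mid\mathcal L],\qquad w=\mathbb E[\mathbb P_{\pi^t}(\hat\pi=\pi)\mid\mathcal L].$$

Since $\Pr(\mathcal L)\ge1/2$, we have $u\ge1-2\delta\ge3/4$. The map $\pi\mapsto\pi^t$ is an involution, and the $n-1$ neighbors of an order are distinct. Hence

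$$w\le2\,\mathbb E\,\mathbb P_\pi(\hat\pi=\pi^t)\le\frac{2\delta}{n-1}.$$

Data processing and joint convexity of the KL divergence give

$$\mathbb E[\mathrm{KL}(\mathbb P_\pi\|\mathbb P_{\pi^t})\mid\mathcal L]\ge u\ln\frac1w-\ln2\ge\frac34\ln\frac{3n}{8\delta}-\ln2\ge\frac13\ln\frac n\delta .$$

Here we used $n-1\ge 3n/4$ and $n/\delta\ge32$. Multiplying by $(n-1)\Pr(\mathcal L)\ge3n/8$ proves the lemma. ∎

## B Proofs of Lemma 4.2 and Corollary 4.3

Suppose $\pi_t\notin S$, and let $A=\{\pi_1,\dots,\pi_{t-1}\}$. For $x\in S\setminus A$, define

$$\gamma_t(x)=\mathbb E_{v_A\sim Q_\pi}\,\mathrm{KL}\big(P(V_{\pi_t}\mid v_A)\,\big\|\,P(V_{\pi_t}\mid v_A,s_x)\big).$$

This number depends only on $\pi_1,\dots,\pi_t$ and $x$. By the swap rule, $\kappa_t(\pi)=\gamma_t(\pi_{t+1})$ when $\pi_{t+1}\in S$. Let $x_t$ be the first target after position $t$. We interpret $\gamma_t(x_t)$ as zero if there is no such target or if $\pi_t\in S$.

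Cut $\pi$ after every target. In each segment that ends with a target, move that target to the front, and call the resulting order $\pi^+$. An untargeted vertex $\pi_t$ keeps all its parents and gains exactly one more, namely $x_t$, when $x_t$ exists. Taking the expectation of $\ln(Q_\pi/Q_{\pi^+})$ under $Q_\pi$ gives

$$\sum_t\gamma_t(x_t)=\mathrm{KL}(Q_\pi\|Q_{\pi^+})\le\beta .\tag{4}$$

Now let $\pi$ be uniform. Condition on $\pi_1,\dots,\pi_t$ with $\pi_t\notin S$, and suppose $m\ge1$ targets remain. Each of them equals $\pi_{t+1}$ with probability $1/(n-t)$ and equals $x_t$ with probability $1/m$. Under this conditioning,

$$(n-t)\,\mathbb E\,\kappa_t(\pi)=\sum_{x\in S\setminus A}\gamma_t(x)=m\,\mathbb E\,\gamma_t(x_t)\le k\,\mathbb E\,\gamma_t(x_t).$$

For all other prefixes, $\kappa_t=0$. Averaging over prefixes, summing over $t$ and applying (4) proves Lemma 4.2.

For the corollary, apply (4) to an order that lists all untargeted vertices first, and let $x$ be its first target. Each of the $n-|S|$ terms $\gamma_t(x)$ is the divergence between an order beginning $\pi_1,\dots,\pi_t,x$ and the same order with $\pi_t$ and $x$ exchanged. These two orders have different cut configurations. Therefore $(n-|S|)D\le\beta$.

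If $k\le n/2$, then (1) is at least $\tfrac12n^2(k+1)(n-1)\ln2$. A separating system leaves at most one vertex untargeted, so it has at least $(n-1)/k$ nonempty targets. The total is $\Omega(n^4)$. ∎

## C Proof of Theorem 5.1

Let $m=\lfloor n/2\rfloor\ge n/3$. For every $\beta$-bounded intervention, Lemma 4.2 gives

$$\mathbb E\sum_{t\le m}\kappa_t(\pi)\le\frac{2k\beta}{n}.\tag{5}$$

The interventions are independent of $\pi$. We condition on the learner's randomness, which fixes them, and average over it at the end.

**(a)** Let $\mathrm{BC}(Q,Q')=\sum_v\sqrt{Q(v)Q'(v)}$. The quantity $-2\ln\mathrm{BC}$ is symmetric and additive over independent samples. By Jensen's inequality, it is at most the KL divergence in either direction. The swap rule therefore gives

$$-2\ln\mathrm{BC}(Q_\pi,Q_{\pi^t})\le\kappa_t(\pi)+\kappa_t(\pi^t).$$

Take $t$ uniform in $\{1,\dots,m\}$. Then (5) yields

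$$\mathbb E[-2\ln\mathrm{BC}(\mathbb P_\pi,\mathbb P_{\pi^t})]\le\frac{4Nk\beta}{nm}\le\frac{12Nk\beta}{n^2}.$$

By Le Cam's inequality, the error probabilities under $\pi$ and $\pi^t$ sum to at least $\frac12\mathrm{BC}(\mathbb P_\pi,\mathbb P_{\pi^t})^2$. Averaging and applying Jensen's inequality gives $\delta\ge\frac14\exp(-12Nk\beta/n^2)$, which is (a).

**(b)** For $r\le\lambda$,

$$r(e^r-1)\le(2+\lambda)(e^r-1-r).\tag{6}$$

For $r\ge0$, this follows from $(2+r)(e^r-1-r)-r(e^r-1)=2(e^r-1-r)-r^2\ge0$. For $r\le0$, the function $2(e^r-1-r)-r(e^r-1)$ is nonnegative, because it vanishes at zero and has derivative $(1-r)e^r-1\le0$.

Suppose $y=\pi_t\notin S$ and $x=\pi_{t+1}\in S$. By the swap rule and Bayes' rule,

$$e^{r(v)}:=\frac{Q_{\pi^t}(v)}{Q_\pi(v)}=\frac{P(s_x\mid v_A,v_y)}{P(s_x\mid v_A)}\le e^\lambda .$$

Taking the expectation of (6) under $Q_\pi$ gives

$$\mathrm{KL}(Q_\pi\|Q_{\pi^t})+\mathrm{KL}(Q_{\pi^t}\|Q_\pi)\le(2+\lambda)\kappa_t(\pi).$$

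Pair each order with its swap, apply (5) with $\beta=k\lambda$, and add over the samples:

$$\mathbb E\sum_{t\le m}\mathrm{KL}(\mathbb P_\pi\|\mathbb P_{\pi^t})\le\frac{2N\lambda(2+\lambda)k^2}{n}.$$

Lemma 4.1 with $\mathcal L=\{(\pi,t):t\le m\}$ completes the proof. ∎

## D Proof of Lemma 5.2

Put $\xi(+1)=9/4$ and $\xi(-1)=1/4$. For a uniform sign, $\mathbb E\xi^{1/2}=1$ and $\mathbb E\xi^{1/4}<0.97$. If $u^{(i)}$ is the string at step $i$, then $p_j(t)=X_j(t)/Z(t)$, where

$$X_j(t)=j^{-2}\prod_{i\le t}\xi(u^{(i)}_j),\qquad Z(t)=\sum_jX_j(t).$$

Generate each step as follows. Draw a uniform string. If the step is free, draw $j$ from the current posterior and, with probability $4/5$, overwrite bit $j$ with $+1$. This produces the law prescribed by (2) and (3).

Define $\tilde X_j$ and $\tilde Z$ in the same way from the strings before overwriting. Then $X_j\ge\tilde X_j=j^{-2}\Xi_j$. At any fixed time, the $\Xi_j$ are independent copies of a variable $\Xi$ with $\mathbb E\sqrt\Xi=1$ and $\sqrt\Xi\le1.5^n$.

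**Lower tail.** Let $z\ge\min(1/400,\,0.98^{2n})$, so that $\sqrt{\Xi/z}\le M$. The number of indices with $\tilde X_j(t)\ge z$ is a sum of independent indicators with mean

$$\mu=\mathbb E\big\lfloor\sqrt{\Xi/z}\big\rfloor\ge z^{-1/2}-1.$$

It follows that

$$\Pr(Z(t)<z)\le e^{-\mu}\le\exp(1-z^{-1/2})\le\sqrt z.\tag{7}$$

At $z=1/400$ we have $\mu\ge19$. By Chebyshev's inequality, at least two indices satisfy $X_j(t)\ge1/400$ with probability at least $3/4$.

**Upper tail.** For every $z>0$,

$$\Pr(\tilde Z(t)>z)\le\sum_j\mathbb E\min\Big(1,\frac{\Xi}{zj^2}\Big)\le\mathbb E\int_0^\infty\min\Big(1,\frac{\Xi}{zx^2}\Big)dx=\frac2{\sqrt z}.$$

Integrating this bound gives $\mathbb E\tilde Z(t)^{1/4}\le2\sqrt2<3$.

Let $R(t)=\sum_j(X_j(t)-\tilde X_j(t))^{1/4}$, so that $Z^{1/4}\le\tilde Z^{1/4}+R$. In one step, each difference $X_j-\tilde X_j$ is multiplied by $\xi$ of a fresh uniform sign. If the step is free, at most one difference also increases, by at most $2Z(t)$. Subadditivity of the fourth root gives

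$$\mathbb ER(t+1)\le0.97\,\mathbb ER(t)+\frac{2^{1/4}}{200}\,\mathbb EZ(t)^{1/4}\le0.976\,\mathbb ER(t)+0.018.$$

Since $R(0)=0$, induction gives $\mathbb ER(t)\le1$. Hence

$$\mathbb EZ(t)^{1/4}\le4.\tag{8}$$

By Markov's inequality, $Z(t)\le16^4$ with probability at least $3/4$. Together with the lower tail, this shows that two posterior masses are at least $c_0=1/(400\cdot16^4)$ with probability at least $1/2$. The first claim follows.

**Decay of the leader.** Each step after time $t$ multiplies $X_\ell^{1/4}$ by a factor whose conditional mean is at most $0.97+2^{1/4}/200<0.98$. By (8), $\mathbb EX_\ell(t+r)^{1/4}\le4\cdot0.98^r$. For every $z>0$,

$$p_\ell\le\mathbf 1[Z<z]+(X_\ell/z)^{1/4}.$$

Apply this at time $t+r$ with $z=0.98^{2r}$ and use (7):

$$\mathbb Ep_\ell(t+r)\le0.98^r+4\cdot0.98^{r/2}\le5\cdot0.99^r.\qquad∎$$

## E Proof of Theorem 5.3

We first analyze Algorithm 1 for the distribution (3). Fix the true order and a proper prefix $A$. Let $x^*$ be the next vertex, and let $p$ be the posterior given $v_A$, with leader $\ell$. For $y\notin A$, let $d(y)$ count the vertices outside $A$ that precede $y$.

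Condition on the types of any fixed vertices outside $A$, at most one of which is forced. Then $\mathcal E$ fails with probability at most $\Pr(\mathrm{Bin}(n,\rho)\ge k)\le1/4$. The conditioning does not affect $v_A$. Under it, Lemma 5.2 therefore gives

$$\Pr\big(\mathcal E\text{ and }c_0\le p_\ell\le1-c_0\big)\ge\tfrac14.\tag{9}$$

**First batch.** Given all types and all earlier values, bit $\ell$ of a free vertex has mean $4/5$ times the current posterior mass of $\ell$. This mean is nonnegative.

For a lower bound on $\mathbb EG_y$, require the $d(y)$ intermediate vertices to be silent. This has probability at least $e^{-4\rho d(y)}$, and (9) then applies. For an upper bound, use Lemma 5.2 with $r\sim\mathrm{Bin}(d(y),\rho+\nu')$. We obtain

$$\frac{c_0}{5}\,e^{-4\rho d(y)}\le\frac{\mathbb EG_y}{\nu'}\le4\,e^{-\rho d(y)/100}.$$

Set $\alpha_1=c_0/5$ and choose $L_1$ with $4e^{-L_1/100}\le\alpha_1/4$. Set $\alpha_2=\alpha_1e^{-4L_1}$ and choose $L_2$ with $4e^{-L_2/100}\le\alpha_2/4$. If every $\hat G_y$ has error less than $\alpha_2\nu'/4$, then

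$$x^*\in C_1\subseteq\{y:d(y)\le L_1/\rho\}\subseteq C_2\subseteq\{y:d(y)\le L_2/\rho\}.\tag{10}$$

**Second batch.** Condition on a first batch satisfying (10). If $y$ precedes $x$, then $\mathbb EF_{xy}=0$. Indeed, a forced string $u^x$ is uniform given all types and all earlier values.

Now take $x=x^*$ and $y\in C_1\setminus\{x^*\}$. By (10), every vertex between them lies in $C_2$. The pattern of types required by $F_{xy}$ has probability at least $\rho\nu'e^{-4L_2}$. On this pattern, the posterior just before $y$ is obtained from $p$ by observing $u^x$ alone.

Let $W=\sum_{j\ne\ell}4\xi(u^x_j)p_j$, which lies between $1-p_\ell$ and $9(1-p_\ell)$. Changing $u^x_\ell$ from $-1$ to $+1$ raises the updated mass of $\ell$ by

$$\frac{9p_\ell}{9p_\ell+W}-\frac{p_\ell}{p_\ell+W}=\frac{8p_\ell W}{(9p_\ell+W)(p_\ell+W)}\ge\frac{8p_\ell(1-p_\ell)}{81}.$$

Averaging over this uniform sign and using (9) gives $\mathbb EF_{x^*y}\ge\alpha_3\rho\nu'$, where

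$$\alpha_3=e^{-4L_2}\cdot\frac45\cdot\frac12\cdot\frac14\cdot\frac{8c_0(1-c_0)}{81}.$$

If every $\hat F_{xy}$ has error less than $\alpha_3\rho\nu'/2$, then $x^*$ is the unique vertex accepted in step 4.

**Sample size.** All statistics are bounded by one in absolute value. Moreover, $\mathbb EG_y^2\le\nu'$, $\mathbb EF_{xy}^2\le\rho\nu'$ and $\nu'\ge\rho/300$. Along the true prefixes there are at most $2n^3$ statistics, and the sets $C_1,C_2$ at those prefixes depend only on the first batch. By Bernstein's inequality and a union bound, $N=O(\rho^{-2}\log(n/\delta))$ samples give all the required accuracies with probability at least $1-\delta/2$. By induction on the prefix, the output is then correct.

**Reducing the alphabet.** Let $q=\lceil(nN)^2/\delta\rceil$ and draw independent uniform strings $w^1,\dots,w^q$. Replace the nonzero values by symbols $(i,e)\in\{1,\dots,q\}\times\{\pm1\}$, with

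$$P((i,e)\mid j)=\frac{\nu}{2q}\big(1+\tfrac45\,e\,w^i_j\big).$$

Forced vertices receive uniform nonzero symbols, and the learner reads $(i,e)$ as the string $ew^i$.

At every nonsilent vertex, the label $i$ is uniform and independent of the past. If the label is new, then $w^i$ is a fresh uniform string, so $ew^i$ has exactly the conditional law it had under (3). The two experiments can thus be coupled to agree until a label repeats. A repeat occurs anywhere in the data with probability at most $(nN)^2/(2q)\le\delta/2$.

Some fixed list $w^1,\dots,w^q$ therefore has Bayes error at most $\delta$. The distribution and the learner are symmetric under relabeling the vertices, so every order has the same error.

**Remaining properties.** The distribution is strictly positive. Every conditional law of a variable is a mixture of the laws $P(\cdot\mid j)$, which are within a factor 9 of each other. So the influence is at most $\ln9$.

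These laws are not all equal, since otherwise $P$ would be a product and all orders would produce the same data. Choose $f$ so that $\mathbb E[f(V_x)\mid J]$ is nonconstant. For distinct $x,y\notin A$,

$$\mathrm{Cov}(f(V_x),f(V_y)\mid v_A)=\mathrm{Var}\big(\mathbb E[f(V_x)\mid J]\,\big|\,v_A\big)>0,$$

because the posterior of $J$ has full support. Hence $P$ is faithful. ∎

## F Proof of Theorem 6.1

With $A=\{\pi_1,\dots,\pi_{t-1}\}$, let $I_t(\pi)=I(V_{\pi_t};V_{\pi_{t+1}}\mid V_A)$, computed under $P$. For uniform $\pi$, put $h_t=\mathbb E\,H(V_{\pi_t}\mid V_A)$. By symmetry, $\mathbb EI_t=h_t-h_{t+1}$, so $\sum_t\mathbb EI_t\le h_1\le\ln(1/\eta)$. By Markov's inequality, at least half of all pairs belong to

$$\mathcal L=\Big\{(\pi,t):I_t(\pi)\le\frac{2\ln(1/\eta)}{n-1}\Big\}.$$

Fix any intervention with $|S|\le k$. By the swap rule, at most $2k$ positions have $Q_\pi\ne Q_{\pi^t}$. Consider one of them, with vertices $x\in S$ and $y\notin S$.

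Write $f=P(V_y\mid v_A,s_x)$ and $g=P(V_y\mid v_A)$. All their entries are at least $\eta$. Bounding KL by $\chi^2$ and then applying Pinsker's inequality gives

$$\max\{\mathrm{KL}(f\|g),\mathrm{KL}(g\|f)\}\le\eta^{-1}\|f-g\|_1^2\le2\eta^{-1}\mathrm{KL}(f\|g).$$

At most $k-1$ targets lie in $A$, so

$$Q_\pi(v_A)\le\eta^{-(k-1)}P(v_A)\le\eta^{-k}P(v_A,s_x).$$

Summing over $v_A$ yields $\mathrm{KL}(Q_\pi\|Q_{\pi^t})\le2\eta^{-k-1}I_t(\pi)$. Hence, for every order and every intervention,

$$\sum_{t:(\pi,t)\in\mathcal L}\mathrm{KL}(Q_\pi\|Q_{\pi^t})\le\frac{8k\,\eta^{-k-1}\ln(1/\eta)}{n-1}.\tag{11}$$

By the chain rule, $\mathrm{KL}(\mathbb P_\pi\|\mathbb P_{\pi^t})$ is the expected sum of the divergences of the $N$ chosen interventions. This expectation is under $\mathbb P_\pi$ for every $t$. The left side of Lemma 4.1 is therefore at most $N$ times the right side of (11), which proves the theorem. ∎

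## G Proof of Theorem 6.2

**Construction.** Identify the vertices with $\mathbb Z_n$ and put $T=\lceil72\ln n\rceil$. We use codewords $c(\theta)\in\{\pm1\}^n$ for $\theta\in\mathbb Z_n$, chosen below. Each variable is a triple of signs $(a_y,b_y,g_y)$.

To define $P$, draw independent uniform $\Theta\in\mathbb Z_n$ and $\zeta\in\{\pm1\}$. Given these, draw the following three families independently.

- The signs $a_y$ are independent, and $a_y=c_y(\Theta)$ with probability $9/10$.
- Match distinct vertices $x,y$ when $x+y=\Theta$. Matched pairs are independent, with law $(1+b_xb_y/2)/4$. Unmatched signs $b_y$ are independent and uniform.
- The signs $g_y$ are independent with mean $\zeta/T$.

Given $\Theta$, $\zeta$ and all other variables, every value has probability at least $\frac1{10}\cdot\frac14\cdot\frac25=\frac1{100}$. So $P$ is $1/100$-positive. It is faithful because $\mathrm{Cov}(g_x,g_y\mid v_A)=\mathrm{Var}(\zeta\mid v_A)/T^2>0$.

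Let $B$ be the set of the first $T$ vertices of an order. Call the order *good* if any two codewords differ on at least $T/3$ vertices of $B$. For independent uniform codewords, Hoeffding's inequality shows that a given order is bad with probability at most $n^2e^{-T/18}\le n^{-2}$. Fix codewords for which at most an $n^{-2}$ fraction of orders is bad. From now on, assume that the true order is good.

We always give an intervened vertex $x$ a uniform value, except for the vertices of $B$ in part (b). With $A=\mathsf{pa}_\pi(x)$, a single-variable experiment can be generated in three steps. First draw $v_A$ from $P$ and $v_x$ uniformly. Then draw $(\Theta,\zeta)$ from their posterior given $(v_A,v_x)$. Finally draw the other variables from their conditional law given all of these.

**Finding the first $T$ vertices.** Intervene on $x$. If $y$ precedes $x$, then $\mathbb E[g_xg_y]=0$. If $y$ follows $x$, then

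$$\mathbb E[g_y\mid v_A,v_x]=\frac1T\tanh\Big(h\sum_{z\in A\cup\{x\}}g_z\Big),\qquad h=\operatorname{artanh}\frac1T .$$

For $x\in B$, the argument of $\tanh$ lies in $[-2,2]$, where the derivative exceeds $1/15$. Hence $\mathbb E[g_xg_y]\ge1/(15T^2)$.

Take $O(T^4\log n)$ samples for each $x$. Declare $x\to y$ when the empirical mean of $g_xg_y$ exceeds $1/(30T^2)$. With probability at least $1-n^{-2}$, all declared arcs are correct and all arcs with tail in $B$ are declared. Repeatedly selecting the vertex with declared arcs to all other unselected vertices then recovers $\pi_1,\dots,\pi_T$. This stage is non-adaptive and uses $O(n\log^5n)$ samples.

**(a)** It remains to compare pairs $x,y\notin B$. Let $\hat\Theta$ be the maximum likelihood estimate of $\Theta$ from $a_B$. The Bhattacharyya coefficient of one differing coordinate is $0.6$. So under $P$,

$$\Pr(\hat\Theta\ne\Theta)\le n\cdot0.6^{T/3}\le n^{-10}.$$

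Intervene on $x$. Since $B\subseteq A$, the estimate $\hat\Theta$ keeps its observational law. Also, $1/100$-positivity gives

$$P(\Theta\ne\hat\Theta\mid v_A,v_x)\le100\,P(\Theta\ne\hat\Theta\mid v_A).$$

The value of $\Theta$ drawn in the second step therefore differs from $\hat\Theta$ with probability at most $100n^{-10}$.

Consider the statistic $\mathbf 1[\hat\Theta=x+y]\,b_xb_y$. Its second moment is at most $2/n$. If $y$ precedes $x$, its mean is zero. If $y$ follows $x$, then $b_y$ has conditional mean $b_x/2$ whenever $\Theta=x+y$. The mean of the statistic is then at least $1/(2n)-O(n^{-10})\ge1/(3n)$.

By Bernstein's inequality, $O(n\log n)$ further samples per vertex orient all remaining pairs with probability at least $1-n^{-2}$. These samples can be collected for every vertex in advance. The total is $O(n^2\log n)$, and the Bayes error is at most $3n^{-2}\le1/n$.

**(b)** Find $B$ as above. To compare $x,y\notin B$, put $\theta=x+y$ and intervene on $B\cup\{x\}$. Set $a_B=c_B(\theta)$, set all other signs on $B$ to $+1$, and give $x$ a uniform value.

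The signs $a_B$ favor $\theta$ over any other index by a factor of at least $9^{T/3}$. The signs $b_B$ change a likelihood ratio by a factor of at most $(3/2)^{T/2}$. Therefore

$$P(\Theta\ne\theta\mid v_B)\le n\,9^{-T/3}(3/2)^{T/2}\le n^{-10}.$$

Because $B$ is a prefix of the order, intervening on it is the same as conditioning on it. The calculation in (a) thus applies to $P(\cdot\mid v_B)$ with $\hat\Theta=\theta$. It shows that $\mathbb E[b_xb_y]$ is zero if $y$ precedes $x$ and at least $1/3$ otherwise.

So $O(\log n)$ samples give a comparison with error at most $n^{-4}$. Merge sort orders the remaining vertices with $O(n\log^2n)$ samples. The total, including the first stage, is $O(n\log^5n)$, and the Bayes error is again at most $3n^{-2}\le1/n$. ∎

## H Proof of Corollary 6.3

Run maximum cardinality search, visiting $K$ first. Because the graph is chordal, the earlier neighbors of each vertex form a clique. Permuting the first $\omega$ vertices preserves this property. We obtain $\omega!$ DAGs without v-structures, all of which lie in the MEC.

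In these DAGs, the vertices of $K$ have parents only in $K$, and every other vertex has a fixed parent set. A sample under $do(S=s)$ therefore consists of a sample on $K$ under the intervention restricted to $S\cap K$, followed by a known conditional distribution that does not depend on the order of $K$.

A learner for the whole graph can thus be simulated by a learner for the complete graph on $K$. The simulation uses the same number of samples, does not enlarge any target, and preserves non-adaptivity. Its Bayes error is at most $\delta$, so Theorems 5.1 and 6.1 apply. ∎
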